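# THE SET OF STABILIZING STATIC DECENTRALIZED CONTROLLERS: UNIVERSAL TOPOLOGY AND PSPACE-COMPLETE CONNECTIVITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local search for optimal decentralized control (ODC) operates on the set of stabilizing structured static gains, which can have exponentially many connected components. We prove three further results about this set. They hold already for a fully actuated chain of integrators with a planar sparsity pattern in which each input reads at most three states. First, every finite simplicial complex is homotopy equivalent to the stabilizing set of such a system. Second, it is PSPACE-complete to decide whether the set is connected, or whether two given stabilizing gains lie in the same component. Third, there are instances of order $n$ whose stabilizing set is homeomorphic to a Euclidean space, yet every polygonal path in the set from a given gain to the minimizer of a quadratic cost has $2^{\Omega(n^{1/10})}$ segments. The first two results carry over to Hurwitz matrices with a Hessenberg zero pattern once the signs of the subdiagonal are fixed.

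**Key words.** decentralized control, stability, connectivity, universality, PSPACE-completeness

**AMS subject classifications.** 93A14, 93D15, 93B27, 68Q17, 14P10

## 1. Introduction.

The optimal decentralized control (ODC) problem asks for the best feedback gain with a prescribed sparsity pattern. Deciding whether a stabilizing gain exists is NP-hard under decentralization constraints [5], and the same has recently been proved for unstructured static output feedback [1, 2, 15, 17]. In practice one often starts from a known stabilizing gain and improves it by local search. This approach is globally convergent for centralized state feedback [11]. Under structural constraints, its prospects depend on the shape of the set of stabilizing gains.

Feng and Lavaei [12] showed that this set can have exponentially many connected components. They also exhibited classes of systems for which it is connected, and they asked for structural properties that guarantee connectivity, as a step toward justifying local search. Their work leads to three questions. Which shapes can the set take? Can connectivity be recognized from the structure? When the set is connected, can it be traversed in a moderate number of steps?

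This paper answers all three in the worst case. The plant is a chain of integrators with an input at every state, so the difficulty comes from the sparsity pattern. The pattern is planar, and each input reads at most three states. Within this class, every finite homotopy type occurs (Theorem 4.1), and connectivity is PSPACE-complete (Theorem 5.1). Hence no necessary and sufficient condition for connectivity can be tested in polynomial time unless P = PSPACE. Finally, a stabilizing set can be homeomorphic to a Euclidean space and still force $2^{\Omega(n^{1/10})}$ steps on any method that moves along stabilizing line segments (Theorem 6.1).

These results come from one construction. We arrange the pattern so that certain ratios of closed-loop coefficients equal prescribed polynomials in the gains, while the other coefficients remain free. Two deformations of the set of Hurwitz polynomials then turn the stability requirement into sign conditions on those polynomials, without changing the topology.

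The closest earlier work is [12]. Further bounds on the number of components and sufficient conditions for connectivity appear in [4, 7], centralized dynamic controllers are treated in [24], and topological obstructions to convex reformulation are studied in [25]. The existence of a stable matrix with a given zero pattern is the subject of [3, 19]. We know of no earlier universality or PSPACE-hardness theorem for stabilizing sets. Our models are Mnëv's universality theorem [18] and Reif's theorem on motion planning [21]. The Boolean problems from which we reduce, and the long Boolean path in section 6, are due to Gopalan, Kolaitis, Maneva, and Papadimitriou [13]. The cubical complex of a formula is studied in [22]. The interval structure of cycles in Hessenberg matrices is classical and is also used in the hardness proof for positive realization in [16].

Section 2 fixes the notation, and section 3 collects properties of Hurwitz polynomials. Section 4 gives the construction and proves universality. Sections 5 and 6 treat complexity and path length. Section 7 turns to sparse stable matrices, and section 8 concludes.

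## 2. Problem formulation.

Consider the system $\dot x=Ax+Bu$ with the static feedback $u=KCx$. A matrix is stable if its eigenvalues lie in the open left half plane. For subspaces $\mathcal S$ and $\mathcal T$ given by sparsity patterns, we follow the notation of [12] and write
$$\mathcal K_{\mathcal S}=\{K\in\mathcal S: A+BKC\text{ is stable}\},\qquad \mathcal A_{\mathcal T}=\{M\in\mathcal T: M\text{ is stable}\}.$$
These sets are open in $\mathcal S$ and $\mathcal T$, so their components are path connected. We write $\cong$ for homeomorphism and $\simeq$ for homotopy equivalence.

Index the states by $n$ consecutive integers. An *interval* $I=[i,j]$ is a set of consecutive indices, and its length is $|I|=j-i+1$. A family $\mathcal I$ of intervals defines a *chain*:
$$A=A_0,\qquad B=C=I_n,\qquad \mathcal S=\{K: K_{ij}=0\text{ unless } i\le j \text{ and } [i,j]\in\mathcal I\}.$$
Here $A_0$ has ones on the subdiagonal and zeros elsewhere. The *weight* of $I=[i,j]$ is $w_I=-K_{ij}$.

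A chain is *sparse planar* if the following conditions hold:

- every index is an endpoint of at most three intervals;
- exactly one interval has length one;
- the graph with edges $\{i,i+1\}$ for all $i$, and $\{i,j\}$ for $[i,j]\in\mathcal I$, is planar.

Every chain can be rewritten with a diagonal gain: give $B$ the column $e_i$ and $C$ the row $e_j^\top$ for each $[i,j]\in\mathcal I$. Our results therefore apply to fully decentralized control with scalar channels as well.

The *packing polynomial* of a weighted family of intervals is
$$\sum_{\mathcal J}\ \prod_{I\in\mathcal J}w_Iz^{|I|},$$
where $\mathcal J$ ranges over all subfamilies of pairwise disjoint intervals, including the empty one.

**LEMMA 2.1.** *For a chain, $\det(I_n-z(A_0+K))$ is the packing polynomial of $\mathcal I$.*

*Proof.* The digraph of $A_0+K$ has arcs $i+1\to i$, and arcs $i\to j$ for $[i,j]\in\mathcal I$. Starting from its largest vertex $j$, a simple cycle descends one step at a time, and its first nondescending arc must return to $j$. Simple cycles thus correspond to intervals. In the expansion of the determinant over vertex-disjoint cycles, the cycle of $I=[i,j]$ contributes $-K_{ij}z^{|I|}$. ∎

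Let $\mathcal H$ be the set of $c\in\mathbb R^n$ for which $p(z)=1+c_1z+\dots+c_nz^n$ has degree $n$ and all its zeros in the open left half plane. It is an open subset of the positive orthant. A matrix $M$ is stable exactly when the coefficient vector of $\det(I_n-zM)$ lies in $\mathcal H$.

For a chain and a gain $K^*\in\mathcal K_{\mathcal S}$, we will use the quadratic cost from [12, Remark 6.3]:
$$J(K)=\mathbb E\int_0^\infty\|u(t)-K^*x(t)\|^2\,dt,\tag{2.1}$$
where $x(0)$ is standard normal. With $M=A_0+K$, the smallest singular value of $e^{tM}$ is at least $e^{-t\|M\|_2}$. Hence
$$J(K)=\int_0^\infty\|(K-K^*)e^{tM}\|_F^2\,dt\ \ge\ \frac{\|K-K^*\|_F^2}{2\|A_0+K\|_2}.\tag{2.2}$$
Thus $K^*$ is the unique minimizer, $J(K^*)=0$, and $J$ is bounded away from zero outside every neighborhood of $K^*$.

## 3. Properties of Hurwitz polynomials.

Throughout this section $n\ge3$. For $\lambda>0$, let $O_\lambda$ multiply the odd-indexed coordinates of $c$ by $\lambda$ and fix the others.

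**LEMMA 3.1.** *The set $\mathcal H$ has the following properties.*

(a) *If $c\in\mathcal H$, then $c_3<c_1c_2$.*

(b) *$O_\lambda\mathcal H=\mathcal H$ for every $\lambda>0$.*

(c) *If $c\in\mathcal H$ and $\tau\ge0$, then $(e^{-\tau k^2}c_k)_k\in\mathcal H$.*

(d) *If $\Gamma\ge1$, $\gamma_k\in[1/\Gamma,\Gamma]$ for all $k$, and $0<\delta\le1/(4\Gamma^2)$, then $(\gamma_k\delta^{k^2})_k\in\mathcal H$.*

These facts are classical. Part (c) uses Laguerre's multiplier sequence [20], and part (d) is a criterion of Hutchinson's type [14]. Short proofs are given in Appendix A.

Let $\mathcal H_1=\{c\in\mathcal H:c_1=1\}$. We regard it as an open subset of $\mathbb R^{n-1}$ through the coordinates $\zeta_k=\log c_k$, $2\le k\le n$. Define $v\in\mathbb R^{n-1}$ by $v_k=k^2$ for even $k$ and $v_k=k^2-1$ for odd $k$.

**LEMMA 3.2.** *There is a homeomorphism $\Theta:\mathcal H_1\to\mathbb R^{n-1}$ such that $\Theta(\zeta)-\zeta\in\mathbb Rv$ for every $\zeta\in\mathcal H_1$.*

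*Proof.* Parts (b) and (c) of Lemma 3.1 give $\mathcal H_1-\tau v\subseteq\mathcal H_1$ for $\tau\ge0$. Parts (b) and (d) show that every line parallel to $v$ meets $\mathcal H_1$. Each such line therefore meets $\mathcal H_1$ in a nonempty open interval.

Choose linear coordinates $(y,\tau)$ in which these lines are the sets $y=\text{const}$. Locally constant choices of a point in the interval, glued by a partition of unity, give a continuous function $s$ with $(y,s(y))\in\mathcal H_1$. Let $\Delta(y,\tau)$ be the minimum of $1$ and the distance from $(y,\tau)$ to the complement of $\mathcal H_1$. Set
$$\Theta(y,\tau)=\Big(y,\int_{s(y)}^\tau\frac{d\tau'}{\Delta(y,\tau')}\Big).$$
The integral is continuous in $(y,\tau)$ and strictly increasing in $\tau$. It diverges at a finite end $\tau_0$ of the interval because $\Delta\le|\tau-\tau_0|$, and at an infinite end because $\Delta\le1$. Thus $\Theta$ is a continuous bijection, and invariance of domain makes it a homeomorphism. ∎

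## 4. A universal subclass.

Our first main result is the following.

**THEOREM 4.1.** *For every nonempty finite simplicial complex $X$, there is a sparse planar chain with $\mathcal K_{\mathcal S}\simeq X$.*

We first realize sign conditions on a product of two polynomials, and then use these conditions to encode Boolean formulas.

### 4.1. Sign conditions on a product.

Let $D_1$ and $D_2$ be nonempty finite sets of positive integers, and put $h=\max D_1+\max D_2$. Write
$$F(z)=1+\sum_{d\in D_1}\alpha_dz^d,\qquad G(z)=1+\sum_{d\in D_2}\beta_dz^d,\qquad F(z)G(z)=\sum_{k=0}^hf_k(\alpha,\beta)z^k.$$
Given $r\ge1$ pairs $(k_e,\varepsilon_e)$ with $1\le k_e\le h$ and $\varepsilon_e\in\{0,1\}$, define
$$\mathcal W=\{(\alpha,\beta):(-1)^{\varepsilon_e}f_{k_e}(\alpha,\beta)>0\text{ for }e=1,\dots,r\}.$$

**THEOREM 4.2.** *In time polynomial in $h$ and $r$, one can construct a sparse planar chain of order $n=O(h^2r^2)$ with the following properties.*

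(i) *The variables $\alpha_d$ and $\beta_d$ are among its weights, and there is a homeomorphism $\mathcal K_{\mathcal S}\to\mathcal W\times\mathbb R^{n-r}$ whose first component reads off these weights.*

(ii) *Given a rational point of $\mathcal W$, one can compute in polynomial time a rational gain in $\mathcal K_{\mathcal S}$ with these weights.*

*Proof.* We prove (i) here and (ii) in Appendix B. Put
$$g=2h+2,\qquad m=3+2h+g+2gr,\qquad n=2(m^2+m)+1,$$
and index the states by the integers from $-(m^2+m)$ to $m^2+m$. Since $h\ge2$, we have $g\ge6$ and $m\ge12r+13$.

*Step 1: the core intervals.* We use five groups of intervals.

| Lengths | Weights |
|---|---|
| $3$ | $b$ |
| $2d$ for $d\in D_1$ | $\alpha_d$ |
| $2d$ for $d\in D_2$ | $\beta_d$ |
| $g$ | $\nu$ |
| $2ge$ for $1\le e\le r$ | $\mu_e$ |

The largest lengths in the five groups add up to $m$. Split $[-(m+2r+2),-(2r+3)]$ into five blocks of these lengths, and center the intervals of each group in its block. Centering is possible because the lengths within a group have the same parity. Intervals in one group intersect, and intervals in different groups do not. The packing polynomial of the core is therefore
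$$q(z)=\sum_{d=0}^mq_dz^d=(1+bz^3)\,F(z^2)G(z^2)\,(1+\nu z^g)\Big(1+\sum_{e=1}^r\mu_ez^{2ge}\Big).$$

Define
$$d_0=g+3,\qquad d_{2e-1}=2ge,\qquad d_{2e}=2ge+\varepsilon_eg+2k_e\qquad(1\le e\le r).$$
The number $d_0\le m$ is odd, and $d_1<d_2<\dots<d_{2r}\le m$ are even. Since $F(z^2)G(z^2)$ has degree less than $g$,
$$q_{d_0}=b\nu,\qquad q_{d_{2e-1}}=\mu_e,\qquad q_{d_{2e}}=\mu_e\nu^{\varepsilon_e}f_{k_e}(\alpha,\beta).\tag{4.1}$$

*Step 2: the central intervals.* Set
$$\ell_0=4m+1,\qquad \ell_{2e-1}=md_{2e}-\tfrac12d_{2e-1},\qquad \ell_{2e}=md_{2e-1}-\tfrac12d_{2e}.$$
These values are chosen so that
$$(\ell_j+d_j)^2-\ell_j^2=2m\,d_{2e-1}d_{2e}\quad\text{for both }j=2e-1\text{ and }j=2e.\tag{4.2}$$
For $j\ge1$ we have $11m\le\ell_j\le m^2$, and any two of these numbers differ by at least $2m-m/2$. Hence the *windows* $[\ell_j,\ell_j+m]$, $0\le j\le2r$, are pairwise disjoint and lie in $(3m,n]$.

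We add three kinds of *central* intervals.

- The intervals $[-1,-1]$ and $[0,1]$ have weights $a$ and $a'$.
- For each $j=0,\dots,2r$, a *probe* of length $\ell_j$ has weight $t_j$. In order of increasing length, the probes have left endpoints $-2,-3,\dots,-(2r+2)$.
- Let $E_k=[-\lfloor(k-1)/2\rfloor,\lfloor k/2\rfloor]$, which has length $k$. For every $k\in[4,n]$ other than the numbers $\ell_j$ and $\ell_j+d_j$, the *filler* $E_k$ has weight $y_k$.

The lengths of the probes differ by more than $2r$, so the probes are nested and have distinct endpoints. Every index is an endpoint of at most two fillers and at most one other interval. Only $[-1,-1]$ has length one. The fillers are nested, and any two of the other intervals are nested or disjoint. Place the states on a line, draw the fillers as arcs above it, and draw the other intervals as arcs below it. This is a planar drawing, so the chain is sparse planar.

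*Step 3: the closed-loop polynomial.* Every probe and every filler contains $[-1,1]$. Thus the only disjoint pair of central intervals is $[-1,-1]$ and $[0,1]$. These two intervals and all probes are disjoint from the core. Lemma 2.1 gives
$$1+\sum_{k=1}^nc_kz^k=q(z)\Big[(1+az)(1+a'z^2)+\sum_{j=0}^{2r}t_jz^{\ell_j}\Big]+\sum_ky_kz^kq^{(k)}(z),\tag{4.3}$$
where $q^{(k)}$ is the packing polynomial of the core intervals disjoint from $E_k$.

The interval $E_{3m}$ contains the whole core. Hence $q^{(k)}=1$ for $k\ge3m$, and $z^kq^{(k)}$ has degree at most $3m$ for $k<3m$. Since $q_1=0$ and $q_3=b$, the first coefficients are
$$c_1=a,\qquad c_2=a'+q_2,\qquad c_3=b+c_1c_2.$$
Since the windows are disjoint and lie above $3m$,
$$c_{\ell_j}=t_j,\qquad c_{\ell_j+d_j}=t_jq_{d_j}.$$

Every $k\in[1,n]$ other than $3$ and the numbers $\ell_j+d_j$ is the length of exactly one central interval. For such $k$, the coefficient $c_k$ is the weight of that interval plus a polynomial in the core weights and the weights of shorter central intervals. These coefficients can thus be prescribed freely, and together with the core weights they determine the central weights polynomially.

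Put $\rho_j(c)=c_{\ell_j+d_j}/c_{\ell_j}$. We have shown that $\mathcal K_{\mathcal S}$ is homeomorphic to the set of pairs, consisting of core weights and a vector $c\in\mathcal H$, that satisfy
$$b=c_3-c_1c_2,\qquad q_{d_j}=\rho_j(c)\quad(0\le j\le2r).\tag{4.4}$$
By (4.1) and Lemma 3.1(a), these equations determine $b<0$, the weights $\mu_e=\rho_{2e-1}(c)>0$, and
$$\nu=\nu(c):=\frac{\rho_0(c)}{c_3-c_1c_2}<0.$$
With $\Phi_e=\rho_{2e}/\rho_{2e-1}$, we obtain
$$\mathcal K_{\mathcal S}\cong\{(\alpha,\beta,c):c\in\mathcal H,\ \ \nu(c)^{\varepsilon_e}f_{k_e}(\alpha,\beta)=\Phi_e(c)\text{ for all }e\}.\tag{4.5}$$

*Step 4: removing the stability condition.* The map $O_\lambda$ fixes every $\Phi_e$, because $d_j$ is even for $j\ge1$. It multiplies $c_3-c_1c_2$ by $\lambda$. It divides $\rho_0$ by $\lambda$, because $\ell_0$ is odd and $\ell_0+d_0$ is even. Hence $\nu(O_\lambda c)=\lambda^{-2}\nu(c)$. By Lemma 3.1(b), the map
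$$c\mapsto(\nu(c),O_{1/c_1}c)$$
is a homeomorphism $\mathcal H\to(-\infty,0)\times\mathcal H_1$. In these coordinates, $\Phi_e$ depends only on the second factor.

On $\mathcal H_1$, the function $\log\Phi_e$ is the restriction of a linear form $\Lambda_e(\zeta)$. The forms $\Lambda_1,\dots,\Lambda_r$ involve disjoint sets of coordinates, so they are linearly independent. By (4.2) and the evenness of $d_{2e-1}$ and $d_{2e}$, we have $\Lambda_e(v)=0$. The homeomorphism of Lemma 3.2 therefore preserves every $\Lambda_e$, and (4.5) becomes
$$\mathcal K_{\mathcal S}\cong\{(\alpha,\beta,\nu,\zeta):\nu<0,\ \zeta\in\mathbb R^{n-1},\ \nu^{\varepsilon_e}f_{k_e}(\alpha,\beta)=e^{\Lambda_e(\zeta)}\text{ for all }e\}.$$

For any $\nu<0$, these equations have a solution $\zeta$ exactly when $(\alpha,\beta)\in\mathcal W$. They then fix the $r$ independent forms $\Lambda_e(\zeta)$ as continuous functions of $(\alpha,\beta,\nu)$. The set is thus homeomorphic to $\mathcal W\times(-\infty,0)\times\mathbb R^{n-1-r}$. None of the maps used changes $(\alpha,\beta)$, which proves (i). ∎

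### 4.2. Boolean formulas.

Let $\varphi$ be a formula in conjunctive normal form (CNF) with $N$ variables and $L\ge1$ clauses. We may assume that the clauses are nonempty and that no variable occurs twice in a clause. Let $C_j$ be the set of variables in clause $j$. Put $\sigma_{ji}=1$ if variable $i$ occurs there positively and $\sigma_{ji}=-1$ if it is negated. Truth assignments are identified with $\{\pm1\}^N$.

The *solution graph* of $\varphi$ has the satisfying assignments as vertices, with an edge between two assignments that differ in one variable. Define
$$\theta(\xi)=\min_j\max_{i\in C_j}\sigma_{ji}\xi_i,\qquad \mathcal O_\varphi=\{\xi\in\mathbb R^N:\theta(\xi)>0\},\qquad X_\varphi=\{\xi\in[-1,1]^N:\theta(\xi)=1\}.$$
All vertices of a face of the cube satisfy a clause exactly when the face fixes one of its literals to be true. Hence $X_\varphi$ is the union of the faces whose vertices all satisfy $\varphi$. Its 1-skeleton is the solution graph.

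**LEMMA 4.3.** *There is a deformation retraction of $\mathcal O_\varphi$ onto $X_\varphi$ that preserves the sign of every coordinate.*

*Proof.* Obtain $\bar\xi$ from $\xi/\theta(\xi)$ by truncating each coordinate to $[-1,1]$. The map $\xi\mapsto\bar\xi$ is continuous, takes values in $X_\varphi$, and fixes $X_\varphi$. Signs are constant along the segment from $\xi$ to $\bar\xi$, so the segment stays in $\mathcal O_\varphi$. ∎

**THEOREM 4.4.** *From $\varphi$, one can construct in polynomial time a sparse planar chain and $N$ of its weights $\xi_1,\dots,\xi_N$ such that $K\mapsto\xi$ is a homotopy equivalence $\mathcal K_{\mathcal S}\to\mathcal O_\varphi$. For every satisfying assignment $\xi$, a rational stabilizing gain with these weights can be computed in polynomial time. If each clause has at most three literals, the order of the chain is $O(N^2L^4)$.*

*Proof.* Take
$$F(z)=1+\sum_{i=1}^N\xi_iz^{N+i},\qquad G(z)=1+\sum_{j=1}^L\sum_{i\in C_j}\eta_{ji}z^{(3j+1)N-i}.$$
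In the product $FG$, the terms $\xi_i$ have exponents in $[N+1,2N]$. The terms $\eta_{ji}$ have exponents in $[3jN,(3j+1)N-1]$. The terms $\eta_{ji}\xi_{i'}$ have exponents in $[(3j+1)N+1,(3j+3)N-1]$. All these ranges are disjoint, so
$$f_{(3j+1)N-i}=\eta_{ji},\qquad f_{(3j+2)N}=\sum_{i\in C_j}\eta_{ji}\xi_i.$$
Theorem 4.2 therefore applies to
$$\mathcal W=\Big\{(\xi,\eta):\sigma_{ji}\eta_{ji}>0\text{ for all }j\text{ and }i\in C_j,\ \ \sum_{i\in C_j}\eta_{ji}\xi_i>0\text{ for all }j\Big\},$$
with $h=O(NL)$ and $r=L+\sum_j|C_j|$.

The fiber of the open set $\mathcal W$ over $\xi$ is convex, and it is nonempty exactly when $\xi\in\mathcal O_\varphi$. A partition of unity gives a continuous section over $\mathcal O_\varphi$. Straight lines in the fibers deform $\mathcal W$ onto the image of this section. The projection $\mathcal W\to\mathcal O_\varphi$ is thus a homotopy equivalence.

For a satisfying assignment, set $\eta_{ji}=N\sigma_{ji}$ on true literals and $\eta_{ji}=\sigma_{ji}$ on false ones. This gives a point of $\mathcal W$, to which Theorem 4.2(ii) applies. ∎

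*Proof of Theorem 4.1.* Let $X$ have vertices $1,\dots,N$. Take one clause containing all variables positively. For each nonface $S$ of $X$, take a clause containing the negations of the variables in $S$. In the coordinates $s_i=(1+\xi_i)/2$,
$$X_\varphi=\{s\in[0,1]^N:\max_is_i=1,\ \operatorname{supp}s\text{ is a face of }X\}.$$
The map $s\mapsto s/\sum_is_i$ is a homeomorphism from $X_\varphi$ onto the standard realization of $X$. Now apply Theorem 4.4 and Lemma 4.3. ∎

*Example 1.* Taking $X$ to be $j$ points gives exactly $j$ contractible components. Taking $X$ to be the projective plane gives a connected stabilizing set with fundamental group $\mathbb Z/2$. More generally, every finitely presented group is the fundamental group of a connected stabilizing set.

## 5. Complexity of connectivity.

We use the following theorem of [13, Theorems 2.8 and 2.9, and section 3.3]. For formulas in 3-CNF, it is PSPACE-complete to decide whether the solution graph is connected. It is also PSPACE-complete to decide whether two given satisfying assignments are joined in that graph.

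**THEOREM 5.1.** *Given rational matrices $A$, $B$, $C$ and a sparsity pattern $\mathcal S$, each of the following problems is PSPACE-complete:*

(i) *decide whether $\mathcal K_{\mathcal S}$ is connected;*

(ii) *decide whether two given rational gains in $\mathcal K_{\mathcal S}$ lie in the same component.*

*Both remain PSPACE-complete for sparse planar chains.*

*Proof.* Membership is shown in Appendix C. By Theorem 4.4 and Lemma 4.3, the map $K\mapsto\xi$ induces a bijection between the components of $\mathcal K_{\mathcal S}$ and those of the solution graph of $\varphi$. This proves hardness of (i). For (ii), compute stabilizing gains over the two given assignments. ∎

For chains, the input to problem (i) is only a graph, so its hardness does not depend on large numbers. In problem (ii), two stabilizing gains are supplied, so its hardness is separate from the difficulty of finding one.

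The next statement concerns the best cost that can be reached by continuously retuning a working controller.

**COROLLARY 5.2.** *Given a sparse planar chain and rational gains $K^0,K^*\in\mathcal K_{\mathcal S}$, it is PSPACE-complete to decide whether the infimum of the cost (2.1) over the component of $K^0$ equals its global minimum.*

*Proof.* The component of $K^*$ is a neighborhood of $K^*$. By (2.2), the infimum over any other component is positive. The question is therefore problem (ii) of Theorem 5.1. ∎

## 6. Connected sets with long paths.

Even the simplest possible topology does not guarantee short paths.

**THEOREM 6.1.** *For every $k\ge1$, one can compute in time polynomial in $k$ a sparse planar chain of order $n=O(k^{10})$ and rational gains $K^0,K^*\in\mathcal K_{\mathcal S}$ with the following properties.*

(i) *$\mathcal K_{\mathcal S}$ is homeomorphic to a Euclidean space.*

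(ii) *One fixed entry of the gain changes sign at least $2^k$ times along every continuous path in $\mathcal K_{\mathcal S}$ from $K^0$ to a gain $K$ with $\|K-K^*\|_F<1$. If the path is polygonal, it has at least $2^k$ segments.*

*Proof.* We use a doubling construction as in [13]. Let $\varphi_0$ have one variable and no clauses, so that its solution graph is one edge. Suppose that the solution graph of $\varphi_{k-1}$ is a path from $s$ to $t$. Add two variables $P$ and $Q$ and the clause $P\vee\neg Q$. For each literal $\lambda$ in the old variables that is true at $t$, add the clause $\neg P\vee Q\vee\lambda$.

The solutions of the resulting formula $\varphi_k$ are
$$(w,-1,-1),\qquad(t,1,-1),\qquad(w,1,1),$$
where $w$ ranges over the solutions of $\varphi_{k-1}$. They form a path that runs through the old path forward and then backward. By induction, $\varphi_k$ has $2k+1$ variables and $O(k^2)$ clauses, and its first variable changes $2^k$ times along the path.

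Apply Theorem 4.4, and let $K^0$ and $K^*$ be the gains over the two ends of the path. The solution graph has no 4-cycle, so $X_{\varphi_k}$ has no two-dimensional face and is an arc. Hence $\mathcal W$ is a contractible open subset of a Euclidean space, and $\mathcal K_{\mathcal S}\cong\mathcal W\times\mathbb R^{n-r}$. Stallings [23] proved that a product of two contractible open piecewise-linear manifolds of positive dimension is homeomorphic to a Euclidean space when the total dimension is at least five. This gives (i).

For (ii), project the given path to $\mathcal O_{\varphi_k}$. Its endpoint lies in the same open orthant as the last vertex of the arc, so we may extend it to that vertex without changing any sign. Lemma 4.3 turns it into a path from one end of the arc to the other, with the same signs at all times. This path first reaches the vertices of the arc in their natural order. Thus $\xi_1$ changes sign at least $2^k$ times.

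Consecutive sign changes of a continuous piecewise affine function require pieces with slopes of opposite signs. A polygonal path therefore has at least $2^k$ segments. ∎

*Remark 6.2.* The gain $K^*$ is the unique minimizer of (2.1). Consider any method that starts at $K^0$ and keeps the segment between consecutive iterates inside $\mathcal K_{\mathcal S}$. It needs $2^{\Omega(n^{1/10})}$ iterations to come within distance one of the optimum, whatever its search directions and step sizes. The same bound holds for every other objective minimized at $K^*$, including one without saddle points or spurious minima. The bound does not cover methods that jump across destabilizing gains.

## 7. Stable matrices with Hessenberg patterns.

The Hessenberg patterns in [12, Remark 7.5 and Theorem 7.6] have exactly $2^{n-1}$ components, one for each choice of signs on the subdiagonal. For general Hessenberg patterns, each choice of signs can carry an arbitrary topology.

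**THEOREM 7.1.** *For every nonempty finite simplicial complex $X$, there is an $n\times n$ Hessenberg pattern $\mathcal T$ such that $\mathcal A_{\mathcal T}$ is homotopy equivalent to $2^{n-1}$ disjoint copies of $X$. Given a Hessenberg pattern with a free subdiagonal, it is PSPACE-complete to decide whether its stable matrices with positive subdiagonal form a connected set. It is also PSPACE-complete to decide whether two given rational matrices in $\mathcal A_{\mathcal T}$ lie in the same component.*

*Proof.* Take a sparse planar chain, and let $\mathcal T$ consist of its pattern together with the subdiagonal. If a subdiagonal entry of $M\in\mathcal T$ vanishes, then $M$ is block triangular. Only one diagonal entry is free, so one of the two blocks has zero trace, and $M$ is not stable.

Consequently, every $M\in\mathcal A_{\mathcal T}$ can be written uniquely as $D(A_0+K)D^{-1}$, where $K\in\mathcal K_{\mathcal S}$ and $D$ is an invertible diagonal matrix with first entry one. The ratios of consecutive entries of $D$ are the subdiagonal entries of $M$. Hence
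$$\mathcal A_{\mathcal T}\cong(\mathbb R\setminus\{0\})^{n-1}\times\mathcal K_{\mathcal S}.$$
The claims follow from Theorems 4.1 and 5.1 and Appendix C. ∎

Sign symmetry restricts the topology of $\mathcal A_{\mathcal T}$ for every pattern, Hessenberg or not. It yields the following complement to [12, Lemma 3.2].

**PROPOSITION 7.2.** *For any sparsity pattern $\mathcal T$, the set $\mathcal A_{\mathcal T}$ is contractible if and only if every diagonal entry is free.*

*Proof.* If the diagonal is free, the homotopy $(1-t)M-tI_n$ contracts $\mathcal A_{\mathcal T}$. Conversely, the group of diagonal matrices with entries $\pm1$ acts on $\mathcal A_{\mathcal T}$ by similarity. By Smith theory, a finite 2-group acting smoothly on a contractible manifold has a fixed point [6, Chapter III]. A fixed point here is a stable diagonal matrix, and all its diagonal entries are nonzero. ∎

## 8. Conclusion.

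We have shown that stabilizing sets of static decentralized controllers realize all finite homotopy types, that their connectivity is PSPACE-complete, and that a topologically trivial stabilizing set can force superpolynomially many stabilizing steps. All of this occurs for a chain of integrators under a planar pattern of bounded degree. A polynomial-time guarantee for local search along stabilizing steps therefore needs quantitative information about the feasible set in addition to connectivity.

These are worst-case results. The gains we construct have polynomial bit length, but we impose no lower bound on their stability margins. It remains to determine what survives when a fixed margin and a fixed gain bound are required. The construction also relies on a sparsity constraint and does not address unstructured static output feedback.

## Appendix A. Proof of Lemma 3.1.

*Proof.* (a) The number $c_1c_2-c_3$ is the second Hurwitz determinant of $s^n+c_1s^{n-1}+\dots+c_n$, so it is positive.

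(b) On the imaginary axis, the even part of $p$ is real and the odd part is purely imaginary. Scaling the odd part by $\lambda>0$ therefore creates no zero on that axis. The degree remains $n$, and the claim follows from continuity of the zeros in $\lambda$.

(c) Let $z_1,\dots,z_n$ be the zeros of $p$. For $\operatorname{Re}z\ge0$,
$$\operatorname{Re}\frac{p'(z)}{p(z)}=\sum_i\operatorname{Re}\frac1{z-z_i}>0.$$
Let $N>0$. A zero of $p+zp'/N$ in the closed right half plane would be nonzero and would satisfy $p'/p=-N/z$, which contradicts this inequality. Hence multiplying $c_k$ by $1+k/N$ preserves $\mathcal H$.

For $N>n$, apply this fact with parameter $N-n$ to $z^np(1/z)$. After reversing and normalizing, we find that multiplication by $1-k/N$ also preserves $\mathcal H$. So does multiplication by $(1-k^2/N^2)^{\lfloor\tau N^2\rfloor}$.

Letting $N\to\infty$ shows that the image of $\mathcal H$ under $c_k\mapsto e^{-\tau k^2}c_k$ consists of polynomials of degree $n$ with zeros in the closed left half plane. This image is open, since the map is linear and invertible. If a member $p$ had an imaginary zero, the nearby polynomials $p(z-\epsilon)/p(-\epsilon)$ would have a zero in the open right half plane. This is impossible, so the image lies in $\mathcal H$.

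(d) Put $\gamma_0=1$. At $z=-\delta^{-2j}$, where $0\le j\le n$, the term of degree $k$ has modulus $\delta^{-j^2}\gamma_k\delta^{(k-j)^2}$. Since
$$\sum_{k\ne j}\gamma_k\delta^{(k-j)^2}\le\frac{2\Gamma\delta}{1-\delta}<\frac1\Gamma\le\gamma_j,$$
the polynomial has sign $(-1)^j$ there. It therefore has $n$ negative real zeros. ∎

## Appendix B. Proof of Theorem 4.2(ii).

*Proof.* Let $(\alpha,\beta)\in\mathcal W$ be rational, and set
$$\Gamma=4\max_e\max\{|f_{k_e}|,|f_{k_e}|^{-1}\},\qquad \delta=\frac1{4\Gamma^2},\qquad c^\circ_k=\delta^{k^2}.$$
By Lemma 3.1(d), $c^\circ\in\mathcal H$. Choose an integer power $\lambda$ of two such that $\nu^*=\lambda^{-2}\nu(c^\circ)$ lies in $[-4,-1]$. Put
$$\gamma_{\ell_{2e}+d_{2e}}=(\nu^*)^{\varepsilon_e}f_{k_e}\in[1/\Gamma,\Gamma]\qquad(1\le e\le r),$$
and put $\gamma_k=1$ for all other $k$.

Then $c=O_\lambda\big((\gamma_k\delta^{k^2})_k\big)$ lies in $\mathcal H$. The function $\nu$ involves only indices with $\gamma_k=1$, so $\nu(c)=\nu^*$. By (4.2), $\Phi_e(c)=(\nu^*)^{\varepsilon_e}f_{k_e}$. Thus $(\alpha,\beta,c)$ belongs to the set in (4.5), and its entries have polynomial bit length.

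Equations (4.1) and (4.4) give the remaining core weights, and $a=c_1$ and $a'=c_2-q_2$. Each of $q$ and $q^{(k)}$ is a product of five explicit polynomials. Finally, (4.3) is a unit triangular linear system for the weights $t_j$ and $y_k$. All these computations take polynomial time. ∎

## Appendix C. Membership in PSPACE.

For a semialgebraic set given by explicitly listed polynomial equations and inequalities with rational coefficients, polynomial space suffices to count its components and to decide whether two rational points lie in the same one [9, 10]; see also [8].

Let $M=A+BKC$. Consider the triples $(K,U,D)$ in which $K\in\mathcal S$, the matrix $U$ is unit lower triangular, $D$ is positive diagonal, and
$$MUDU^\top+UDU^\top M^\top=-I_n.$$
This description has degree at most four and polynomial size. By Lyapunov's theorem and the uniqueness of the factorization $UDU^\top$, projection to $K$ is a homeomorphism from this set onto $\mathcal K_{\mathcal S}$. The triple over a rational stabilizing gain is rational and can be computed in polynomial time.

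Both problems of Theorem 5.1 are therefore in PSPACE. For Theorem 7.1, take $A=0$ and $B=C=I_n$, and add the sign conditions on the subdiagonal where needed.
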